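\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newcommand{\qed}{\hphantom{.}\hfill $\Box$\medbreak}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\O{\mathcal{O}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\R{\mathbb{R}}
\def\x{{\bf x}}
\def\ee{{\bf e}}

\title{\bf Cubic Power, Bounded Sequences and Gelfand Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qi, Hu, Zhang and Chen proved that the iterated cubic powers of a real third order tensor $\A$ satisfy a Gelfand formula: $\|\A^{3^m}\|^{1/3^m}$ converges to a limit that does not depend on the norm. We give a simpler proof. We name the limit in advance, as the infimum of the $t>0$ for which the powers of $\A/t$ stay bounded. Besides homogeneity, we use only that the cubic power maps a small cube into itself. One pair of bounds then gives the convergence for every norm, and shows that the powers tend to zero exactly when the limit is below one. Neither a submultiplicative norm nor monotone convergence is needed. For norms that are submultiplicative under contraction of any matching modes, we recover the monotonicity of the sequence separately. The convergence proof applies to every homogeneous polynomial map of degree at least two on a finite dimensional space, and hence to the powers of higher odd order tensors.

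\medskip
\noindent{\bf Key words.} Cubic power, Gelfand formula, bounded sequence, tensor norm.
\end{abstract}

\section{Introduction}

Norms of higher order tensors are basic tools in tensor completion \cite{YZ16}. Some of the most useful ones, such as the nuclear norm, are NP-hard to compute \cite{FL18}. Quantities on which all norms agree are therefore of interest.

For a square matrix $A$, the spectral radius is such a quantity, since by Gelfand's formula it is the limit of $\|A^k\|^{1/k}$ for every norm \cite{HJ12}. Qi, Hu, Zhang and Chen \cite{QHZC19} found an analogue for third order tensors. They defined a cubic power $\A\mapsto\A^3$, and their main theorem \cite[Theorem 7.1]{QHZC19} says that
\begin{equation}\label{limit}
\lim_{m\to\infty}\|\A^{3^m}\|^{1/3^m}
\end{equation}
exists for every norm, that its value is independent of the norm, and that the sequence is non-increasing for tensor norms, i.e., norms that are submultiplicative under contraction. Their proof shows that tensor norms exist, applies monotone convergence to one of them, and then transfers the limit to the other norms.

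The closest other work is in complex dynamics. For a homogeneous polynomial map $F$ of degree $k\ge2$, the limit $G(\x)=\lim_m k^{-m}\log\|F^m(\x)\|$ is the Green function of $F$, and the basin of attraction of the origin is $\{G<0\}$; see Hubbard and Papadopol \cite{HP94} and Sibony \cite{Si99}. The limit (\ref{limit}) is $e^G$ for the cubic power, so its existence also follows from that theory. The standard argument there is the shortest earlier one that we know. It takes a bound $\|F(\x)\|\le C\|\x\|^k$, rescales to remove $C$, and passes to a decreasing limit. Different norms are compared, and the basin is identified, afterwards.

In this paper, we reverse the order. We first define a number by asking for which $t$ the powers of $\A/t$ are bounded, a question that mentions no norm. We then compare any given norm of the powers with this number. Existence of the limit and independence of the norm become a single statement, and the same two bounds decide when the powers tend to zero. Compared with \cite{QHZC19}, this removes tensor norms from the convergence proof. Compared with the Green function argument the saving is smaller, since both rest on the smallness of $F$ near the origin. What disappears is the auxiliary monotone sequence and the steps that follow it.

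The ideas involved have precedents. Dividing by a number just above the limit is how the upper bound in the matrix formula is proved in \cite[Corollary 5.6.14]{HJ12}. We recall the idea of describing $G$ by rescaling a point until it enters the basin from Ueda \cite{Ue94}, who treats maps that vanish only at the origin. The cubic power need not be such a map \cite[Example 6.4]{QHZC19}. Our contribution is to use this kind of description, with bounded sequences, as the whole convergence proof.

In Section 2, we record the two facts about the cubic power that we need.

In Section 3, we prove the Gelfand formula and read off the properties of the limit.

In Section 4, we prove the monotonicity for tensor norms. Theorems \ref{main} and \ref{mono} together give Theorem 7.1 of \cite{QHZC19}. With Theorems \ref{zero} and \ref{prop}, they also give Theorems 7.3 and 7.4 there. Section 5 contains some closing remarks.

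The two subsections are supplements, and the proofs of these theorems do not use them.

Tensors are real and are written $\A,\B,\X,\ldots$, with $\O$ for the zero tensor. The largest absolute value of an entry of $\X$ is $\|\X\|_\infty$, and a sequence of tensors is called bounded if its entries are. The only outside result we use is that every norm on a finite dimensional space lies between two positive multiples of $\|\cdot\|_\infty$ \cite[Section 5.4]{HJ12}.

\section{The Cubic Power and an Invariant Cube}

Fix positive integers $d_1,d_2,d_3$, and let $V=\R^{d_1\times d_2\times d_3}$ and $N=d_1d_2d_3$.

\begin{definition}[\cite{QHZC19}]
The cubic power of $\A=(a_{ijk})\in V$ is the tensor $\A^3\in V$ with entries
\begin{equation}\label{cube}
(\A^3)_{ijk}=\sum_{s=1}^{d_1}\sum_{p=1}^{d_2}\sum_{q=1}^{d_3}a_{ipq}a_{sjq}a_{spk}.
\end{equation}
The powers of $\A$ are $\A^{3^0}=\A$ and $\A^{3^{m+1}}=(\A^{3^m})^3$ for $m\ge0$. We call $\A$ nilpotent if one of its powers is $\O$, and idempotent if $\A^3=\A$.
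\end{definition}

Since (\ref{cube}) is homogeneous of degree three, for real $\alpha$ we have
\begin{equation}\label{hom}
(\alpha\A)^{3^m}=\alpha^{3^m}\A^{3^m}.
\end{equation}

\begin{proposition}\label{trap}
Let $Q=\{\X\in V:\|\X\|_\infty\le 1/N\}$. If $\X\in Q$, then $\X^3\in Q$. Hence a sequence of powers with one term in $Q$ is bounded.
\end{proposition}
{\bf Proof} Each entry of $\X^3$ is a sum of $N$ terms of absolute value at most $N^{-3}$, and $N^{-2}\le N^{-1}$. \qed

\section{Gelfand Limit}

\begin{definition}
For $\A\in V$, let
\begin{equation}\label{rho}
\rho(\A)=\inf\left\{t>0:\ \mbox{the sequence } \A^{3^m}/t^{3^m} \mbox{ is bounded}\right\}.
\end{equation}
\end{definition}

By (\ref{hom}), the sequence in (\ref{rho}) consists of the powers of $\A/t$. As $\A/t\in Q$ for large $t$, the number $\rho(\A)$ is finite. We now show that it is the Gelfand limit of \cite{QHZC19}.

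\begin{theorem}\label{main}
For every $\A\in V$ and every norm $\|\cdot\|$ on $V$,
$$\lim_{m\to\infty}\|\A^{3^m}\|^{1/3^m}=\rho(\A).$$
In particular, the limit exists and is the same for all norms.
\end{theorem}
{\bf Proof} Choose $\delta>0$ so that $Q$ contains the ball $\{\X:\|\X\|<\delta\}$.

If $t>\rho(\A)$, the sequence $\A^{3^m}/t^{3^m}$ is bounded, because it is bounded for some smaller $t$. So there is $C_t>0$ such that, for all $m$,
\begin{equation}\label{up}
\|\A^{3^m}\|\le C_t\,t^{3^m}.
\end{equation}

If $0<t<\rho(\A)$, the sequence is unbounded, so by Proposition \ref{trap} none of its terms lies in $Q$. Thus, for all $m$,
\begin{equation}\label{low}
\|\A^{3^m}\|\ge\delta\,t^{3^m}.
\end{equation}

Take $3^m$th roots. The upper limit of $\|\A^{3^m}\|^{1/3^m}$ is at most every $t>\rho(\A)$, and its lower limit is at least every positive $t<\rho(\A)$. Both limits are nonnegative, so both equal $\rho(\A)$. \qed

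The same two bounds decide when the powers vanish in the limit.

\begin{theorem}\label{zero}
For $\A\in V$, we have $\A^{3^m}\to\O$ if and only if $\rho(\A)<1$.
\end{theorem}
{\bf Proof} If $\rho(\A)<1$, use (\ref{up}) with $\rho(\A)<t<1$. If $\rho(\A)\ge1$, let $t$ increase to $1$ in (\ref{low}) to get $\|\A^{3^m}\|\ge\delta$ for all $m$. \qed

The algebraic properties of $\rho$ are visible in its definition.

\begin{theorem}\label{prop}
For $\A\in V$ and $\alpha\in\R$, we have $\rho(\alpha\A)=|\alpha|\rho(\A)$ and $\rho(\A^3)=\rho(\A)^3$. If $\A$ is nilpotent, then $\rho(\A)=0$. If $\A\ne\O$ is idempotent, then $\rho(\A)=1$.
\end{theorem}
{\bf Proof} For nilpotent $\A$, including $\O$, the sequence in (\ref{rho}) is eventually zero for every $t$. For idempotent $\A\neq\O$, it is $\A/t^{3^m}$, which is bounded exactly when $t\ge1$. For $\alpha\ne0$, the powers of $\alpha\A/(|\alpha|t)$ are those of $\A/t$ up to sign. Finally, the powers of $\A^3/t^3$ are those of $\A/t$ with the first one omitted. \qed

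\begin{example}
Let $d_1=d_2=d_3$, and let $\A$ be diagonal with $a_{iii}=\alpha_i$. The powers of $\A/t$ are diagonal with entries $(\alpha_i/t)^{3^m}$. Hence $\rho(\A)=\max_i|\alpha_i|$.
\end{example}

\subsection{Higher Odd Order Tensors}

The powers of higher odd order tensors in \cite[Subsection 6.1]{QHZC19} depend on a choice of contraction pattern. Every choice gives a homogeneous polynomial map, so the next result covers them all. Here $F^m$ denotes the $m$th iterate of $F$.

\begin{proposition}
Let $F:\R^n\to\R^n$ be a homogeneous polynomial map of degree $k\ge2$, and let $\rho_F(\x)$ be the infimum of the $t>0$ for which the sequence $F^m(\x/t)$ is bounded. Then $\|F^m(\x)\|^{1/k^m}\to\rho_F(\x)$ for every norm, and $F^m(\x)\to{\bf 0}$ if and only if $\rho_F(\x)<1$.
\end{proposition}
{\bf Proof} Choose $M\ge1$ at least as large as the sum of the absolute values of the coefficients in each coordinate of $F$. Since $M\cdot M^{-k}\le M^{-1}$, the map $F$ sends the cube $\{\x:\|\x\|_\infty\le1/M\}$ into itself. Also $F^m(\x/t)=F^m(\x)/t^{k^m}$. The proofs of Theorems \ref{main} and \ref{zero} now apply with $k$ in place of $3$. \qed

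\section{Tensor Norm}

Pair some, but not all, of the modes of a tensor $\A$ with modes of a tensor $\B$ of the same dimensions. Write $J$ for the paired indices, and $I$ and $K$ for the remaining indices of $\A$ and $\B$, in their original order. The tensor $\C$ with entries
\begin{equation}\label{prod}
c_{IK}=\sum_J a_{I,J}\,b_{J,K}
\end{equation}
is called a tensor product of $\A$ and $\B$. The paired modes may be in any positions. In \cite{QHZC19} they are written adjacently, but other positions are used in Proposition 3.5 and Theorem 7.1 there. Example \ref{order} shows that this freedom is needed.

\begin{definition}[\cite{QHZC19}]
A tensor norm $|||\cdot|||$ is a choice of a norm on each space $\R^{n_1\times\cdots\times n_k}$ such that $|||\C|||\le|||\A|||\cdot|||\B|||$ whenever $\C$ is a tensor product of $\A$ and $\B$.
\end{definition}

\begin{theorem}\label{mono}
For $\A\in V$ and a tensor norm $|||\cdot|||$, the sequence $|||\A^{3^m}|||^{1/3^m}$, $m\ge0$, is non-increasing. In particular, $\rho(\A)\le|||\A|||$.
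\end{theorem}
{\bf Proof} The cubic power of $\X\in V$ is formed by two tensor products:
$$y_{ipsj}=\sum_q x_{ipq}x_{sjq},\qquad (\X^3)_{ijk}=\sum_{s,p}y_{ipsj}x_{spk}.$$
So $|||\X^3|||\le|||\Y|||\cdot|||\X|||\le|||\X|||^3$. Put $\X=\A^{3^m}$ and take $3^{m+1}$th roots. The first term of the sequence is $|||\A|||$, and its limit is $\rho(\A)$ by Theorem \ref{main}. \qed

\subsection{Examples of Tensor Norms}

For completeness, we check to which of the usual norms Theorem \ref{mono} applies. Call an outer product of Euclidean unit vectors a unit rank-one tensor. The spectral norm of $\A$ is its largest inner product with such a tensor. The nuclear norm is the infimum of $\sum_r|\lambda_r|$ over all ways of writing $\A$ as a linear combination of such tensors with coefficients $\lambda_r$.

The next result is Theorem 5.2 of \cite{QHZC19}. The positive part is proved as it is there. For the negative part, one exact example replaces a numerical computation.

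\begin{proposition}
The entrywise $1$-norm, the Frobenius norm and the nuclear norm are tensor norms. The infinity norm and the spectral norm are not.
\end{proposition}
{\bf Proof} For $r=1,2$, formula (\ref{prod}) gives
$$|c_{IK}|^r\le\Big(\sum_J|a_{I,J}|^r\Big)\Big(\sum_J|b_{J,K}|^r\Big),$$
by expanding the right side if $r=1$ and by the Cauchy inequality if $r=2$. Summing over $I$ and $K$ settles the first two norms.

A tensor product of two unit rank-one tensors is a unit rank-one tensor multiplied by inner products of unit vectors. So decompositions of $\A$ and $\B$ with coefficients $\lambda_r$ and $\mu_s$ give one of $\C$ with coefficients at most $|\lambda_r\mu_s|$ in absolute value. Taking infima settles the nuclear norm.

Let $\ee=(1,0)^\top$, let $I_2$ be the $2\times2$ identity matrix, and let $\circ$ denote the outer product. Both remaining norms equal $1$ on $\ee\circ I_2$ and on $I_2\circ\ee$. Contracting the two copies of $I_2$ gives $2\,\ee\circ\ee$, on which both equal $2$. \qed

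\begin{example}\label{order}
Suppose that submultiplicativity were required only when the last modes of $\A$ are paired, in order, with the first modes of $\B$. Give the index strings $144$, $234$ and $243$ weight $w=1$, give all other strings weight $w=28$, and set $\|\A\|_w=\sum_I w(I)|a_I|$.

For nonempty $I$ and $J$, the strings $IJ$ and $JK$ cannot both have weight $1$, since $J$ would have to begin both with a digit in $\{3,4\}$ and with a digit in $\{1,2\}$. Hence $w(IK)\le w(IJ)w(JK)$, and $\|\cdot\|_w$ meets the weaker requirement.

Let $\A\in\R^{2\times4\times4}$ have $a_{144}=a_{234}=a_{243}=1$ and all other entries zero. Then $(\A^3)_{133}\ge1$, so $\|\A^3\|_w\ge28>27=\|\A\|_w^3$. Thus Theorem \ref{mono} would fail under the weaker requirement.
\end{example}

\section{Final Remarks}

We have proved the Gelfand formula for the cubic power from homogeneity and one invariant cube. The limit is the scale that separates bounded from unbounded sequences of powers, which explains why the norm does not matter. Tensor norms enter only in Theorem \ref{mono}, whose statement is about them.

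Theorem \ref{prop} also answers a small question in \cite[Section 7]{QHZC19}: the only idempotent tensor with Gelfand limit zero is $\O$. We have not addressed the companion question of whether $\rho(\A)=0$ forces $\A$ to be nilpotent.

\end{document}
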